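# When Is the Gossip Wilcoxon Test Valid? A Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Elst, Colin and Clémençon proposed a gossip algorithm for the Wilcoxon statistic, so that every node of a network can run a two-sample test. We determine how many iterations this test needs to have its nominal level. Once ordinary gossip averaging has converged, the answer is the Frobenius norm $H$ of the Laplacian pseudoinverse, which is at least of order $n^{3/2}$ on $n$ nodes. On every connected graph, the test has the level and local power of the centralized test after $t\gg H$ iterations. Before that, the local $z$-scores disagree by order $H/t$, and we prove matching upper and lower bounds. On vertex-transitive graphs, the type I error then tends to one, although the relative error of the statistic tends to zero. Freezing the rank estimates removes this delay and gives the optimal order $n\log n$ on regular expanders.

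## I. Introduction

Gossip algorithms let a network compute a statistic through exchanges between neighbors [5]. When the statistic feeds a test, each node reads a $p$-value from its own estimate. The computation error must then be small compared with the statistic's null standard deviation. For the Wilcoxon statistic, this deviation has order $n^{3/2}$, while the statistic itself has order $n^2$.

Van Elst, Colin and Clémençon [1] obtain a gossip Wilcoxon test by feeding the running rank estimates of GoRank [2] into pairwise averaging. For the synchronous version, they bound the bias by $\mathcal O(1/(c^2t))$, where $c$ is the spectral gap and the dependence on $n$ is left implicit. Their experiments measure relative error. Neither quantity determines the level of the test. We therefore ask: *after how many iterations can a node trust its $p$-value?*

The obstacle is that each revision of a rank is multiplied by $n$ and injected at a single node. Averaging absorbs old revisions, but every node still carries recent ones. These are correlated, because one auxiliary observation triggers revisions all along its path.

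The closest guarantees concern GoSta, a related algorithm for $U$-statistics [3]. Its expected error and variance are bounded in [4], for fixed data and through the spectral gap. Running consensus is known to be asymptotically optimal for detection [6], [7], on a fixed network that keeps receiving new data. The full Laplacian spectrum appears in the study of consensus driven by independent noise [8], [9]. In particular, the sum $\sum_i\lambda_i^{-2}$ arises in [9] for second-order dynamics. Here the noise depends on its own past and on the edges used for averaging, so those computations do not apply.

We prove the following results, for horizons beyond the averaging time.

- On every connected graph, the disagreement between $z$-scores is $\mathcal O(H/t)$. This order is attained up to time of order $H$, with no logarithmic loss.
- The type I error tends to the nominal level if $t\gg H$. On vertex-transitive graphs, it tends to one if $t\ll H$. To our knowledge, these are the first results on the level of this test.
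- A variant with frozen ranks is valid and fully efficient within a constant multiple of the averaging time.

Section II sets up the problem. Section III bounds the error of the statistic, and Section IV treats the test. Section V presents the variant, and Section VI compares topologies. The lemmas are proved in the technical appendix.

## II. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Row $k$ of $M$ is $M_{k\cdot}$, and $J=\mathbf 1\mathbf 1^\top/n$. Absolute values and the relation $\le$ apply to matrices entrywise. A *line sum* is a row sum or a column sum. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Setup.** The network is a connected graph on $n\ge3$ nodes. As in [1], each iteration independently draws an edge $e=(i,j)$ with probability $p_e=(1/d_i+1/d_j)/n$, where $d_i$ is the degree of $i$. We call the sequence of edges the *schedule*. Node $k$ is active with probability $p_k\ge1/n$, and $\sum_kp_k=2$. Put $P=\operatorname{diag}(p_k)$.

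Let $L_e=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ and $L=\sum_ep_eL_e$, with nonzero eigenvalues $c=\lambda_2\le\dots\le\lambda_n$. The two relevant time scales are
$$T=\frac{\log n}{c},\qquad H=\|L^+\|_F=\Big(\sum_{i\ge2}\lambda_i^{-2}\Big)^{1/2}.$$
The first is the usual averaging time [5]. Since $\operatorname{tr}L=2$ and $p_e\ge n^{-2}$,
$$n^{-4}\le c\le\frac2{n-1},\qquad \lambda_n\le2-c,\qquad \max\Big\{\frac1c,\frac{(n-1)^{3/2}}2\Big\}\le H\le\frac{\sqrt n}c. \tag{1}$$

**The gossip test.** Node $k$ holds an observation $X_k$ of rank $r_k$ and a sample label $b_k\in\{0,1\}$. Put $n_1=\sum_kb_k$ and $B=\operatorname{diag}(b_k)$. The placement is *random* if the $n_1$ nodes with label 1 form a uniformly chosen set. *Under the null*, the $X_k$ are i.i.d. with a continuous law, and data, labels and schedule are independent. The target is $t_n=\sum_kb_kr_k$.

> **Algorithm 1** (Algorithms 1 and 2 of [1], for the Wilcoxon statistic).
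> Start from $Y_k=X_k$ and $Z_k=R_k=0$. When edge $(i,j)$ is drawn:
> 1. Each $k\in\{i,j\}$ compares $X_k$ with $Y_k$ and computes $R_k^{\rm new}$ from the mean $R_k'$ of all its comparison scores so far.
> 2. Each $k\in\{i,j\}$ adds $nb_k(R_k^{\rm new}-R_k)$ to $Z_k$ and sets $R_k\leftarrow R_k^{\rm new}$.
> 3. The two nodes average $Z_i,Z_j$ and swap $Y_i,Y_j$.

We cover both rules of [1]. The *strict rule* uses the score $\mathbb I_{\{X_k>Y_k\}}$ and $R_k^{\rm new}=1+nR'_k$. The *mid-rank rule* scores equality as $1/2$ and uses $R_k^{\rm new}=1/2+nR_k'$.

Let $\mu=n_1(n+1)/2$ and $\sigma^2=n_1(n-n_1)(n+1)/12$. Node $k$ computes $z_k(t)=(Z_k(t)-\mu)/\sigma$. It rejects at nominal level $\alpha$ if $|z_k(t)|$ exceeds the standard normal quantile of order $1-\alpha/2$. The centralized test uses $z=(t_n-\mu)/\sigma$ instead.

## III. Accuracy of the Gossip Wilcoxon Statistic

**Theorem 1 (Matching error bounds).** *There is a universal constant $\kappa$ such that the following hold under the null, on every connected graph, for both rules and all $t\ge\kappa T$.*

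*(a) For every placement,*
$$\mathbb E\|\mathbf Z(t)-t_n\mathbf 1\|\lesssim n^2\Big(\frac Ht+\frac1{\sqrt{ct}}+\frac1{\sqrt n}\Big).$$
*The last term can be omitted for the mid-rank rule.*

*(b) If the placement is random and $t\le H/\kappa$, then*
$$\mathbb E\|\mathbf Z(t)-t_n\mathbf 1\|\ge\mathbb E\|(I-J)\mathbf Z(t)\|\gtrsim nn_1\frac Ht .$$

For samples of comparable sizes, $\sigma\sqrt n$ has order $n^2$. In the setting of (b), the root-mean-square error of the $z$-scores across nodes therefore has expectation of order exactly $H/t$.

We now prove the theorem. From here on, $t\ge\kappa T$ with $\kappa$ large enough.

**Matrix form.** If $e$ is drawn at iteration $s$, set $W_1(s)=I-L_e$ and $W_2(s)=I-L_e/2$. Let $\delta_s$ be the diagonal $0/1$ matrix marking the endpoints of $e$. Define
$$\Pi_s=W_1(s)\cdots W_1(1),\qquad Q(t,s)=W_2(t)\cdots W_2(s+1),\qquad\tilde Q=Q-J,$$
$$C_s=\sum_{r\le s}\delta_r,\qquad N_s=\sum_{r\le s}\delta_r\Pi_{r-1},\qquad K_s=C_s^{-1}N_s.$$
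Thus $K_s(l,m)$ is the fraction of node $l$'s comparisons that used $X_m$. Once all nodes have been active,
$$K_s-K_{s-1}=C_s^{-1}\delta_s(\Pi_{s-1}-K_{s-1}). \tag{2}$$
The mid-rank rule gives
$$R_l(s)=\frac{n+1}2+\frac n2\sum_mK_s(l,m)\operatorname{sgn}(X_l-X_m),$$
and $r_l$ is the same expression with $J$ in place of $K_s$. The strict rule adds $(1-nK_s(l,l))/2$. Hence the two versions of $\mathbf Z(t)$ differ by a vector that depends only on the schedule and labels.

For a matrix $A$ with zero row sums, put $S(A)=\sum_{l,m}A(l,m)\operatorname{sgn}(X_l-X_m)$. Let $\xi$ be a vector of independent uniform signs. Since $\mathbb E[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(X_1-X_3)]=1/3$,
$$\mathbb ES(A)^2=\tfrac13\|A^\top\mathbf 1\|^2+\tfrac16\|A-A^\top\|_F^2\le\|A^\top\mathbf 1\|^2+\mathbb E\|A^\top\xi\|^2. \tag{3}$$
Only ranks matter, so we may take $X_l=\xi_lU_l$ with independent uniform $U_l\in[0,1]$. As in the theory of signed ranks [10], $S(A)$ is then linear in the signs:
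$$S(A)=\sum_l\xi_l\gamma_l,\qquad\gamma_l=\sum_m(A-A^\top)(l,m)\,\mathbb I_{\{U_m<U_l\}}. \tag{4}$$

**Error decomposition.** Put $t_0=\lfloor t/2\rfloor$ and $\hat K=(tP)^{-1}N_t$. For diagonal $D$, define the following sums over $t_0<s\le t$:
$$G=\sum_sQ(t,s-1)P^{-1}\delta_s,\qquad F(D)=\sum_sQ(t,s-1)DP^{-1}\delta_s\Pi_{s-1},$$
$$V(D)=\sum_s\tilde Q(t,s-1)D(K_s-K_{s-1}).$$
Write $F=F(I)$. Let $\Omega$ be the event that $C_{\lceil t/4\rceil}\ge tP/8$, that $C_t\le2tP$, and that all line sums of $t\hat K$ and $G$ are at most $4t$. On $\Omega$, for $t/4\le s\le t$,
$$\frac{P^{-1}}{2t}\le C_s^{-1}\le\frac{8P^{-1}}t,\qquad K_s\le8\hat K,\qquad\|\hat K\|_{\rm op}\le4,\qquad\|G\|_{\rm op}\le4t. \tag{5}$$
Unrolling the algorithm gives, on $\Omega$ and for the mid-rank rule,
$$Z_k(t)-t_n=\frac n2S\big(B(K_t-J)\big)+\frac{n^2}2S(A^k)+\big[\tilde Q(t,t_0)\mathbf Z(t_0)\big]_k, \tag{6}$$
where
$$A^k(l,m)=b_l\sum_{s>t_0}\tilde Q_{kl}(t,s-1)(K_s-K_{s-1})(l,m).$$
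The first term of (6) is the error of the network mean, and the other two form $(I-J)\mathbf Z(t)$. The matrix $A^k$ has zero row sums, and $x^\top A^k=V(B\operatorname{diag}x)_{k\cdot}$ for every vector $x$.

The last term of (6) and the event $\Omega^c$ contribute $\mathcal O(1/(nct))$ to the expected norm (Appendix A). We call such contributions *negligible*. Three lemmas control the rest.

**Lemma 1.** *Let $M_s$ and $U\ge0$ be arbitrary random matrices with $\|U\|_{\rm op}\le32$ and $|M_s|\le P^{-1}\delta_s(\Pi_{s-1}+U)$. Then*
$$\mathbb E\Big\|\sum_{t_0<s\le t}\tilde Q(t,s-1)M_s\Big\|_F^2\lesssim H^2.$$

**Lemma 2.** *(i) Fix integers $s_l\in[t/4,t]$, and let $K^*$ have $l$-th row $(K_{s_l})_{l\cdot}$. For every $x\in\mathbb R^n$, we have $\mathbb E[\|x^\top(K^*-J)\|^2\mathbb I_\Omega]\lesssim\|x\|^2/(ct)$.*

*(ii) $\mathbb E\|\hat K-J\|_{\rm op}^2\lesssim T/t$.*

**Lemma 3.** *Let $\varepsilon\in(0,1]$ and suppose $H^2\ge8n^3/\varepsilon^4$. There are numbers $m_k\ge0$, all equal if the graph is vertex-transitive, such that*
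$$\sum_km_k\ge\frac{\varepsilon^2H^2}{256},\qquad\sum_k\mathbb E\big(m_k-\|F_{k\cdot}\|^2\big)_+\lesssim\varepsilon\sum_km_k.$$

**Proof of (a).** By (3) and Lemma 2(i), the first term of (6) contributes $\mathcal O(n^2/\sqrt{ct})$ to the expected norm.

For diagonal $D$ with $|D|\le I$, equations (2) and (5) let us apply Lemma 1 with $M_s=(t/8)D(K_s-K_{s-1})\mathbb I_\Omega$ and $U=8\hat K\mathbb I_\Omega$. This gives $\mathbb E[\|V(D)\|_F^2\mathbb I_\Omega]\lesssim H^2/t^2$. Taking $D=B$ and $D=B\operatorname{diag}\xi$ in (3), we obtain
$$\sum_k\mathbb E[S(A^k)^2\mathbb I_\Omega]\lesssim H^2/t^2.$$
This proves (a) for the mid-rank rule. Appendix G bounds the additional term of the strict rule.

**Proof of (b).** Let $V^+(B)=\sum_{s>t_0}Q(t,s-1)BC_s^{-1}\delta_s\Pi_{s-1}$. On $\Omega$, (2) and (5) give
$$tV(B)=tV^+(B)-\Lambda(B),\qquad tV^+(B)\ge F(B)/2, \tag{7}$$
with $|\Lambda(B)|\le64G\hat K+8tJ\hat K$. Lemma 1 with $U=I$, together with (5), shows that
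$$\mathbb E[\|G\|_F^2\mathbb I_\Omega]\lesssim H^2+t^2. \tag{8}$$
Write $G\hat K=G(\hat K-J)+GJ$. Lemma 2(ii) and the Cauchy–Schwarz inequality yield
$$\mathbb E[\|\Lambda(B)\|_F\mathbb I_\Omega]\lesssim H\sqrt{T/t}+t. \tag{9}$$
These statements also hold for $B=I$.

We claim that $\|F\|_F\gtrsim H$ with probability at least $3/4$. Fix a small universal $\varepsilon$. If $H^2\ge8n^3/\varepsilon^4$, the claim follows from Lemma 3 and Markov's inequality. Otherwise, note that every node is active in $(t_0,t]$ with probability at least $3/4$. The last activation of $k$ then gives $F_{k\cdot}$ an entry of at least $1/(2p_k)$. Hence $\|F\|_F^2\ge n^3/16\gtrsim H^2$, which proves the claim.

For $\kappa T\le t\le H/\kappa$, the claim, (7) and (9) give $\mathbb E[\|V(I)\|_F\mathbb I_\Omega]\gtrsim H/t$.

By (4), averaging the vector $(S(A^k))_k$ over the $U_l$ gives $-V(B)\xi/2$. Conditionally on the schedule and labels, symmetry and the Khintchine–Kahane inequality give $\mathbb E_\xi\|w+V(B)\xi\|\gtrsim\|V(B)\|_F$ for every fixed $w$. The shift $w$ accounts for the strict rule. Finally, averaging $V(B)$ over the labels gives $(n_1/n)V(I)$. Two applications of Jensen's inequality in (6) complete the proof. ∎

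## IV. Level of the Gossip Test

**Theorem 2 (Validity threshold).** *Consider connected graphs with $n\to\infty$, sample sizes with $n_1/n\to\beta\in(0,1)$, and horizons $t\ge\kappa T$. Fix $\alpha\in(0,1)$ and either rule.*

*(a) Suppose $t/H\to\infty$. For every placement, a uniformly chosen node makes the same decision as the centralized test with probability tending to one. This holds under the null and under all contiguous alternatives. In particular, the type I error tends to $\alpha$.*

*(b) Suppose the graphs are vertex-transitive, the placement is random, $t/T\to\infty$ and $t/H\to0$. Under the null, $|z_k(t)|\to\infty$ in probability at every node $k$. The type I error tends to one.*

Part (b) does not follow from a large expected error. We must show that $Z_k(t)$ is unlikely to fall in any short interval. For $\eta>0$, put
$$\nu_\eta(x)=\sum_m\min(1,x_m^2/\eta^2),\qquad h=H/\sqrt n.$$
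The function $\sqrt{\nu_\eta}$ is subadditive, is monotone in $|x|$, and is at most $\|x\|/\eta$.

**Lemma 4.** *If $A$ has zero row sums, then $\sup_x\mathbb P(|S(A)-x|\le\eta)\lesssim\nu_\eta(A^\top\mathbf 1)^{-1/6}$.*

**Lemma 5.** *In the setting of Theorem 2(b), $\nu_\eta(F(B)_{k\cdot})\to\infty$ in probability for every deterministic sequence $\eta=o(h)$.*

**Proof of Theorem 2.** In (a), Theorem 1 gives $n^{-1}\sum_k\mathbb E|z_k(t)-z|\to0$. Since $z$ is asymptotically standard normal [10], the decisions differ with null probability $o(1)$. Contiguity transfers this to the alternatives.

In (b), equation (6) and Lemma 2(i) give
$$Z_k(t)-\mu=\tfrac{n^2}2S(A^k)+w_k+\mathcal O_{\mathbb P}(n^{3/2}), \tag{10}$$
where $w_k$ depends only on the schedule and labels. By transitivity, the row norms of $\Lambda(B)\mathbb I_\Omega$ have a common law. So (9) gives $\mathbb E[\|\Lambda(B)_{k\cdot}\|\mathbb I_\Omega]=o(h)$.

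We can therefore choose $\eta=o(h)$ such that $\|\Lambda(B)_{k\cdot}\|=o_{\mathbb P}(\eta)$ and $t/\sqrt n=o(\eta)$. By (7) and Lemma 5, $\nu_\eta(tV(B)_{k\cdot})\to\infty$ in probability.

Apply Lemma 4 to $tA^k$, conditionally on the schedule and labels. With probability tending to one, the sum of the first two terms of (10) exceeds $n^2\eta/(2t)$ in absolute value. Since $n^2\eta/t\gg n^{3/2}$, the result follows. ∎

**Remark 1.** The shift $w_k$ in this proof is arbitrary. No bias correction computed from the schedule and labels can restore the level.

**Remark 2.** By Theorem 1 and (1), the relative error $n^{-1}\sum_k|Z_k(t)-t_n|/t_n$ plotted in [1] has null expectation $\mathcal O(1/(ct)+n^{-1/2})$. It tends to zero throughout the regime of part (b).

## V. Faster Gossip for the Wilcoxon Test

The term $H/t$ comes from the injections made after $t_0$, so it can be removed by stopping them. *Frozen* Algorithm 1 uses the mid-rank rule, and node $l$ skips steps 1 and 2 after a deadline $s_l\in[t/4,t/2]$. The deadlines are arbitrary fixed integers, so the nodes need only agree on the time within a factor of two. The messages are unchanged.

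Separating acquisition from averaging is the classical alternative to running consensus [6]. Here it can save a polynomial factor.

**Theorem 3 (Frozen ranks).** *Under the null, for every connected graph, every placement and all $t\ge\kappa T$, the frozen algorithm satisfies*
$$\mathbb E\|\mathbf Z(t)-t_n\mathbf 1\|\lesssim n^2/\sqrt{ct}.$$
*Hence the conclusion of Theorem 2(a) holds for it without the condition $t/H\to\infty$.*

**Proof.** There are no injections after $t_0$. The second term of (6) therefore vanishes, and $K^*$ replaces $K_t$ in the first. Apply (3) and Lemma 2(i). The last claim follows because $ct\ge\kappa\log n\to\infty$. ∎

**Remark 3.** On regular expanders, Theorem 3 uses $\mathcal O(n\log n)$ iterations, which is optimal for any algorithm on this schedule. Indeed, on a regular graph, the set of nodes that can influence $k$ by time $t$ has expected size at most $(1+2/n)^t$. For $t\le(n\log n)/4$, this is at most $\sqrt n$. So few observations cannot detect a shift of order $n^{-1/2}$ in a location family with finite Fisher information.

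## VI. Examples of Network Topologies

On a regular graph, $L$ is the usual Laplacian divided by the number of edges. The standard spectra give the following orders, for fixed torus dimension $d$.

| Graph | $T$ | $H$ | Range $T\ll t\ll H$ |
|---|---|---|---|
| Complete graph, transitive expanders | $n\log n$ | $n^{3/2}$ | nonempty |
| Hypercube | $n\log^2n$ | $n^{3/2}$ | nonempty |
| Torus, $d\ge5$ | $n^{1+2/d}\log n$ | $n^{3/2}$ | nonempty |
| Torus, $d=4$ | $n^{3/2}\log n$ | $n^{3/2}\sqrt{\log n}$ | empty |
| Torus, $d\le3$ | $n^{1+2/d}\log n$ | $n^{1+2/d}$ | empty |
| Cartesian product of cliques of sizes $m$ and $m^4$ | $n^{8/5}\log n$ | $n^{17/10}$ | nonempty |

On low-dimensional tori, the test is valid as soon as averaging has converged. On the complete graph, it takes longer by a factor of order $\sqrt n/\log n$. The last row shows that $H$ can exceed both $T$ and $n^{3/2}$ by a power of $n$.

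## VII. Conclusion

Beyond the averaging time, the reliability of the gossip Wilcoxon test is governed by $\|L^+\|_F$, and freezing the ranks removes this dependence. The error bounds hold on all connected graphs. We proved that the type I error tends to one only for vertex-transitive graphs with random placement. The limiting level when $t/H$ converges to a positive constant remains open.

## VIII. Technical Appendix

### A. Preliminary Results

A nonnegative matrix with line sums at most $a$ has operator norm at most $a$. If $|M|\le M'$, the operator and Frobenius norms of $M$ are at most those of $M'$. By (1) and the standard gossip estimate [5],
$$\|(I-L)^a-J\|_{\rm op}\le e^{-ca},\qquad\mathbb E\|\tilde Q(a,0)x\|^2\le e^{-ca/2}\|x\|^2. \tag{11}$$

Let $\mathcal D=\{n,2n,4n,\dots\}$. We partition $(t_0,t]$ into *blocks*: the interval $(t-n,t]$, of scale $n$, and the intervals $(t-2\ell,t-\ell]\cap(t_0,t]$, of scale $\ell\in\mathcal D$. For an interval $\mathcal I=(v,u]$, put
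$$G_{\mathcal I}=\sum_{s\in\mathcal I}Q(u,s-1)P^{-1}\delta_s,\qquad F_{\mathcal I}=\sum_{s\in\mathcal I}Q(u,s-1)P^{-1}\delta_s\Pi_{s-1}.$$

**Lemma 6.** *Let $\varphi(a)=\mathbb E\|\tilde Q(a,0)\|_F^2$. Then $\sum_{\ell\in\mathcal D}\ell^2\varphi(\ell)\lesssim H^2$.*

*Proof.* The matrix $M=\mathbb E[\tilde Q(a,0)\tilde Q(a,0)^\top]$ satisfies $0\preceq M\preceq I-J$. Let $\chi(\theta)$ count the nonzero eigenvalues of $L$ below $\theta$. Since $W_2(s)$ is an orthogonal projection,
$$\varphi(a)-\varphi(a+1)=\tfrac12\operatorname{tr}(LM)\ge\tfrac\theta2\big(\varphi(a)-\chi(\theta)\big).$$
Iterating with $\theta=6/\ell$ gives $\varphi(2\ell)\le\chi(6/\ell)+\varphi(\ell)/8$. The sum $\Sigma$ in the statement is finite by (11), and
$$\Sigma\le n^3+4\sum_{\ell\in\mathcal D}\ell^2\chi(6/\ell)+\Sigma/2.$$
Each eigenvalue contributes $\mathcal O(\lambda_i^{-2})$ to the middle term, and $n^3\lesssim H^2$. ∎

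**Lemma 7.** *If $\mathcal I$ has length at most $\ell$, every line sum $\rho$ of $F_{\mathcal I}$ or $G_{\mathcal I}$ satisfies $\mathbb P(\rho>x)\le e^{1-x/(2n)}$ for $x\ge4\ell$.*

*Proof.* It suffices to show $\mathbb Ee^{\rho/n}\le e^{1+2\ell/n}$. Since $np_l\ge1$,
$$\mathbb E\exp\big(\delta_s(l)/(np_l)\big)\le1+2/n. \tag{12}$$
A column sum equals $\sum_s\delta_s(x_{s-1})/p_{x_{s-1}}$, where $x_s$ is either a fixed node or the position of a given auxiliary observation. Apply (12) at successive steps.

For row $k$, we use the dual walk of the averaging process [11]. Set $x_u=k$, and draw $x_{s-1}$ from row $x_s$ of $W_2(s)$. The row sum is the conditional mean of $\sum_s\delta_s(x_{s-1})/p_{x_{s-1}}$ given the schedule. The walk moves only along the active edge, so
$$\sum_s\frac{\delta_s(x_{s-1})}{p_{x_{s-1}}}-\sum_s\frac{\delta_s(x_s)}{p_{x_s}}=\frac1{p_{x_v}}-\frac1{p_k}\le n.$$
Apply (12) to the second sum in reverse time, and use Jensen's inequality. ∎

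*Negligible terms.* The column sums of $t\hat K$ are those of $F_{(0,t]}$, and its row sums are $C_t(l)/p_l$. Lemma 7 and Chernoff's bound give $\mathbb P(\Omega^c)\lesssim ne^{-t/(32n)}$. The $j$-th injection at a node is $\mathcal O(n^2/j)$, so $\|\mathbf Z(s)\|\lesssim n^3\log t$ for all $s\le t$. By (1) and (11), both $\Omega^c$ and $\tilde Q(t,t_0)\mathbf Z(t_0)$ contribute $\mathcal O(n^5e^{-ct/200})$. This is $\mathcal O(1/(nct))$ for $\kappa$ large.

### B. Proof of Lemma 1

For a block $\mathcal I=(v,u]$ of scale $\ell$, put $M_{\mathcal I}=\sum_{s\in\mathcal I}Q(u,s-1)M_s$. The sum in the lemma is $\sum_{\mathcal I}\tilde Q(t,u)M_{\mathcal I}$, and $|M_{\mathcal I}|\le F_{\mathcal I}+G_{\mathcal I}U$.

In $F_{\mathcal I}$ and $G_{\mathcal I}$, set to zero every line whose sum exceeds $4\ell$. What remains has operator norm at most $4\ell$. The removed part has squared Frobenius norm at most the sum of the squares of those line sums. By Lemma 7, its expectation is $\mathcal O(n\ell^2e^{-2\ell/n})$.

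Splitting each entry in proportion to these two parts gives $M_{\mathcal I}=M'_{\mathcal I}+M''_{\mathcal I}$, with
$$\|M'_{\mathcal I}\|_{\rm op}\lesssim\ell,\qquad\mathbb E\|M''_{\mathcal I}\|_F^2\lesssim n\ell^2e^{-2\ell/n}.$$
By Minkowski's inequality, the terms $M''_{\mathcal I}$ contribute $\mathcal O(n^3)=\mathcal O(H^2)$ in mean square.

Number the blocks from the most recent one, with scales $\ell_j$ and right endpoints $u_j$. Let $\Gamma_j=\tilde Q(t,u_j)M'_{\mathcal I_j}$. For every realization,
$$\Big\|\sum_j\Gamma_j\Big\|_F^2\le2\sum_{i\le j}\|\Gamma_i\|_{\rm op}\|\Gamma_j\|_*\lesssim\sum_j\ell_j^2\|\tilde Q(t,u_j)\|_*.$$
The first two terms are at most $n^3$ each. For the others, $\tilde Q(t,u_j)$ is a product of two copies of $\tilde Q(\ell_j/2,0)$. The inequality $\|MM'\|_*\le\|M\|_F\|M'\|_F$ bounds its expected nuclear norm by $\varphi(\ell_j/2)$. Lemma 6 concludes. ∎

### C. Proof of Lemma 2

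(i) Let $D_s=\operatorname{diag}(\mathbb I_{\{s\le s_l\}}/s_l)$, so that $\sum_sD_s=I$ and $\|D_s\|_{\rm op}\le4/t$. Let $\Theta=\operatorname{diag}(C_{s_l}(l)/(p_ls_l))$. Then
$$K^*-J=(I-\Theta)K^*+\sum_sD_s(P^{-1}\delta_s-I)\Pi_{s-1}+\sum_sD_s(\Pi_{s-1}-J).$$
Multiply on the left by $x^\top$, and consider the three terms in turn.

On $\Omega$ we have $\|K^*\|_{\rm op}\le32$, and $\mathbb E(1-\Theta_{ll})^2\le4n/t$. So the first term has mean square $\mathcal O(n\|x\|^2/t)$ on $\Omega$.

The second term is a martingale whose increments have mean square at most $16n\|x\|^2/t^2$.

For the third term, $\mathbb E[(\Pi_s-J)(\Pi_{s'}-J)^\top]=(I-L)^{|s-s'|}-J$. By (11), its mean square is $\mathcal O(\|x\|^2/(ct))$. Since $n\lesssim1/c$, (i) follows.

(ii) We use the matrix Freedman inequality [12]. Suppose an $n\times n$ matrix martingale $M$ starts at zero and has increments of operator norm at most $R$. Suppose its left and right predictable quadratic variations have operator norm at most $v$. Then
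$$\mathbb P(\|M\|_{\rm op}\ge x)\le2n\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big),$$
so $\|M\|_{\rm op}$ has $L^2$ norm $\mathcal O(\sqrt{v\log n}+R\log n)$.

Write
$$t(\hat K-J)=\sum_s(P^{-1}\delta_s-I)\Pi_{s-1}+\sum_s(\Pi_{s-1}-J).$$
The first sum has $R\le n$ and $v\le nt$, so it is $\mathcal O(\sqrt{tT})$ in $L^2$.

Split the second sum into residue classes modulo $a=\lceil1/c\rceil$. Denote the terms of one class by $\Xi_0,\dots,\Xi_{j-1}$, and the next term by $\Xi_j$, where $j\lesssim ct$. Let $W=(I-L)^a-J$, so that $\|W\|_{\rm op}\le1/e$. Then
$$(I-W)\sum_{i<j}\Xi_i=\sum_{i<j}(\Xi_{i+1}-W\Xi_i)+\Xi_0-\Xi_j.$$
The sum on the right is a martingale with $R\le2$ and $v\le4j$. Each class is therefore $\mathcal O(\sqrt{ct\log n})$ in $L^2$, and the $a$ classes total $\mathcal O(\sqrt{tT})$. ∎

### D. Proof of Lemma 3

Fix $\ell\in\mathcal D$ with $n/\varepsilon\le\ell\le1/c$, and consider the block $\mathcal I=(t-2\ell,t-\ell]$. Let $\Phi_\ell$ be the orthogonal projection onto the eigenvectors of $L$ with eigenvalues in $(0,\varepsilon/\ell]$. Denote its rank by $d$, and put $f_x=\Phi_\ell\mathbf e_x$.

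Let $y$ be row $k$ of $Q(t,t-\ell)F_{\mathcal I}\Pi_t^\top$. This is the block's contribution to $F_{k\cdot}$, with auxiliary observations indexed by their positions at time $t$. Set
$$\rho_k=\sum_my_m,\qquad\mathcal E_k=\sum_my_m\|f_m-f_k\|^2.$$
By the Cauchy–Schwarz inequality,
$$\|y\|\ge\Big\|\sum_my_mf_m\Big\|\ge\rho_k\|f_k\|-\sqrt{\rho_k\mathcal E_k}.$$
Using $(a-b)_+^2\ge a^2/2-b^2$ when $\rho_k\ge\ell/4$, we get
$$\frac{\ell^2\|f_k\|^2}{32}-\|y\|^2\le\frac{\ell^2\|f_k\|^2}{32}\mathbb I_{\{\rho_k<\ell/4\}}+\frac\ell4\mathcal E_k. \tag{13}$$

*The row sum.* We have $\rho_k\ge\frac12\sum_{s\in\mathcal I}\zeta_s$, where $\zeta_s=\sum_lQ_{kl}(t,s)\delta_s(l)/p_l$. Each $\zeta_s$ lies in $[0,n]$ and has mean one given the later edges. Chebyshev's inequality gives $\mathbb P(\rho_k<\ell/4)\le4n/\ell\le4\varepsilon$.

*The displacement.* In the contribution of iteration $s$ and node $l$ to $\sum_k\mathcal E_k$, use
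$$\|f_m-f_k\|^2\le2\|f_m-f_l\|^2+2\|f_k-f_l\|^2.$$
In expectation, the factor $\delta_s(l)/p_l$ conditions on $l$ being active at iteration $s$. Each of the two squared distances then has the form $\mathbb E_l\|f_{x_a^*}-f_l\|^2$, with $a=t-s+1\le2\ell$. Here $x^*$ is the walk from $l$ driven by the matrices $W_1$ or $W_2$, conditioned on the first edge containing $l$.

The unconditioned walk $x$ is $x^*$ delayed by an independent geometric time. This delay is at most $\ell$ with probability at least $1/2$. Let $W\in\{I-L,\,I-L/2\}$ be the transition matrix of $x$. Then
$$\sum_l\sum_{a\le2\ell}\mathbb E_l\|f_{x^*_a}-f_l\|^2\le2\sum_l\sum_{a\le3\ell}\mathbb E_l\|f_{x_a}-f_l\|^2=4\sum_{a\le3\ell}\operatorname{tr}\big(\Phi_\ell(I-W^a)\big)\lesssim\varepsilon\ell d.$$
The right side of (13), summed over $k$, thus has expectation $\mathcal O(\varepsilon\ell^2d)$.

*Summing over scales.* Put $m_k=\frac1{32}\sum_\ell\ell^2\|\Phi_\ell\mathbf e_k\|^2$. The block contributions are nonnegative, so $\|F_{k\cdot}\|^2$ is at least the sum of their squared norms. Summing (13) over $\ell$ gives the second inequality of the lemma.

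Each eigenvalue with $\varepsilon/\lambda_i\ge2n/\varepsilon$ is counted at a scale $\ell>\varepsilon/(2\lambda_i)$. The other eigenvalues contribute at most $4n^3/\varepsilon^4\le H^2/2$ to $H^2$. Hence $\sum_km_k\ge\varepsilon^2H^2/256$. ∎

### E. Proof of Lemma 4

We use the following case of the Kolmogorov–Rogozin inequality [13]. For independent Bernoulli variables $\omega_m$ with parameters in $[1/4,3/4]$,
$$\sup_x\mathbb P\Big(\Big|\sum_mw_m\omega_m-x\Big|\le\eta\Big)\lesssim\nu_\eta(w)^{-1/2}. \tag{14}$$
Scale so that $\eta=1$. Put $\tilde A=A-A^\top$, $a=\tilde A\mathbf 1=-A^\top\mathbf 1$ and $M=\nu_1(a)^{1/3}$. We may assume $M\ge1$.

We claim that each $l$ with $a_l\ne0$ has a set $\mathcal U_l\subset[0,1]$, of measure at least $1/(3M^2)$, such that
$$\mathbb P\big(|\gamma_l|<|a_l|/4\;\big|\;U_l=u\big)\lesssim M^{-1/2}\qquad\text{for }u\in\mathcal U_l. \tag{15}$$
Given $U_l=u$, the sum $\gamma_l$ in (4) keeps each entry of $\tilde A_{l\cdot}$ independently with probability $u$. If $\nu_{|a_l|}(\tilde A_{l\cdot})\ge M$, take $\mathcal U_l=[1/4,3/4]$ and use (14).

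Otherwise, at most $M$ entries exceed $|a_l|$ in absolute value. The others have some sum $g$, and their squares add up to at most $Ma_l^2$. Take
$$\mathcal U_l=\{1-v:\ 0\le v\le M^{-2},\ |a_l-vg|\ge|a_l|/2\}.$$
The excluded values of $v$ lie in an interval of the form $(x,3x)$, so at least a third of $[0,M^{-2}]$ remains. With probability at least $1-1/M$, no large entry is omitted. The sum of the omitted small entries has mean $vg$ and variance at most $a_l^2/M$. Chebyshev's inequality proves (15).

Now consider $\sum_l\min(1,a_l^2)\mathbb I_{\{U_l\in\mathcal U_l\}}$. It has mean $\tau\ge M/3$ and variance at most $\tau$. By (15), the indices with $|\gamma_l|<|a_l|/4$ contribute $\mathcal O(\tau M^{-1/2})$ to its mean. Chebyshev's and Markov's inequalities give $\nu_1(\gamma)\ge\tau/64$ with probability $1-\mathcal O(M^{-1/2})$. To conclude, apply (14) to (4), conditionally on the $U_l$. ∎

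### F. Proof of Lemma 5

The graph is regular, say of degree $d$, so $p_e=2/(nd)$ and $p_l=2/n$. For every nonempty proper set of nodes $\mathcal C$,
$$\sum_{e\text{ leaving }\mathcal C}p_e\ge\frac1{n|\mathcal C|}. \tag{16}$$
Indeed, one edge suffices if $d\le2|\mathcal C|$. Otherwise, each node of $\mathcal C$ has at least $d/2$ neighbors outside it. By passing to subsequences, it is enough to treat two cases.

**Case 1: $h=\mathcal O(n)$.** Here $\eta=o(n)$. Fix $M\ge2$, and let $\mathcal C_s$ be the support of $Q(t,s)_{k\cdot}$. As $s$ decreases, $\mathcal C_s$ gains one node whenever the active edge leaves it. Since $t/n\to\infty$, (16) shows that it reaches size $M$ at some time $s^*\ge t_0$ with probability tending to one.

The least positive entry of the row decreases only when the support grows, and then by at most half. All positive entries at time $s^*$ are therefore at least $2^{1-M}$.

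Each $l\in\mathcal C_{s^*}$ is active in $(s^*,t]$. At its first such iteration $s$, it compares with the observation it held at time $s^*$, and $Q_{kl}(t,s-1)=Q_{kl}(t,s^*)$. These $M$ observations are distinct. Hence $F(B)_{k\cdot}$ has at least $\sum_{l\in\mathcal C_{s^*}}b_l$ entries of size at least $2^{-M}n$, which eventually exceeds $\eta$. The labels are independent of the schedule, so letting $M\to\infty$ proves this case.

**Case 2: $h/n\to\infty$.** Put $y=F_{k\cdot}$. Lemma 3 applies for every fixed $\varepsilon$ and all large $n$. By transitivity, it gives $\mathbb P(\|y\|^2<\varepsilon^2h^2/512)\lesssim\varepsilon$. Thus
$$h/\|y\|=\mathcal O_{\mathbb P}(1). \tag{17}$$
We next show that $\|y\|_\infty=o_{\mathbb P}(h)$.

*Decay of the averaging weights.* Let $\psi(a)=\mathbb E\|Q(a,0)_{k\cdot}\|^2=(1+\varphi(a))/n$. For $\ell\in\mathcal D$ with $\ell\le t\le H$, Lemma 6 gives $\psi(\ell)\lesssim h^2/\ell^2$.

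Fix $\varepsilon\in(0,1)$ and $j=\lceil2/\varepsilon\rceil$. If a probability vector $q$ has $\|q\|^2\ge\varepsilon$, its largest entry is at least $\varepsilon$ and its $j$-th largest is at most $\varepsilon/2$. Two consecutive values among these differ by at least $\varepsilon/(2j)$. By (16), $q^\top Lq\gtrsim\varepsilon^5/n$.

An averaging step never increases $\|q\|^2$, and decreases it by $q^\top Lq/2$ in expectation. Therefore $\psi(a)\le\varepsilon+\mathcal O(n/(\varepsilon^5a))$. In particular, $\psi(a)\le2\varepsilon$ for $a\ge M_\varepsilon n$, where $M_\varepsilon$ depends only on $\varepsilon$.

*Fourth moments.* Let $q\ge0$ be a fixed row vector. Let $\rho_m$ be the column sums of $F_{\mathcal I}$, for a block of scale $\ell$. Jensen's inequality gives
$$\|qF_{\mathcal I}\|_4^4\le\sum_xq_x^4\sum_mF_{\mathcal I}(x,m)\rho_m^3.$$
By transitivity, the expectation of the inner sum does not depend on $x$. It therefore equals $\mathbb E\rho_1^4$, which is $\mathcal O(\ell^4)$ by Lemma 7.

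Similarly, for $Q=Q(a,0)$, Jensen's and the Cauchy–Schwarz inequalities give
$$\mathbb E\|qQ\|_4^4\le\|q\|^2\sum_xq_x^2\,\mathbb E\sum_mQ_{xm}\|Q\mathbf e_m\|^2=\|q\|^4\psi(a).$$
For $\ell\ge2n$, the block's contribution to $y$ is a product of three independent factors,
$$Q(t,t-\ell/2)_{k\cdot}\;Q(t-\ell/2,t-\ell)\;F_{\mathcal I}.$$
Its expected $4$-norm is thus $\mathcal O(\ell\,\psi(\ell/2)^{3/4})$. The first two blocks contribute $\mathcal O(n)$. Hence
$$\mathbb E\|y\|_\infty\lesssim M_\varepsilon n+\sum_{\ell\in\mathcal D}\ell\min(\varepsilon,h^2/\ell^2)^{3/4}\lesssim M_\varepsilon n+\varepsilon^{1/4}h.$$
Since $\varepsilon$ is arbitrary, $\|y\|_\infty=o_{\mathbb P}(h)$.

*Labels.* Put $y^b=F(B)_{k\cdot}$. By linearity in $B$, we have $\langle y^b,y\rangle=\sum_lb_lw_l$, where the $w_l$ depend only on the schedule. They satisfy $0\le w_l\le G_{kl}\|y\|_\infty$ and $\sum_lw_l=\|y\|^2$.

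Given the schedule, this sum has mean $(n_1/n)\|y\|^2$ and variance at most $\|G_{k\cdot}\|^2\|y\|_\infty^2$. By (8) and transitivity, the variance is $o_{\mathbb P}(h^4)$. With (17), this gives $\|y^b\|\ge\beta\|y\|/2$ with probability tending to one. Since $0\le y^b\le y$,
$$\nu_\eta(y^b)\ge\frac{\|y^b\|^2}{\max(\eta,\|y\|_\infty)^2}\to\infty\quad\text{in probability.}\qquad∎$$

### G. The Strict Rule in Theorem 1(a)

Let $\theta_s(l)=K_s(l,l)-1/n$ once $l$ has been active, and $\theta_s(l)=0$ before. The two versions of $\mathbf Z(t)$ differ by $n^2w/2$, where
$$w=\sum_{s\le t}Q(t,s-1)B(\theta_s-\theta_{s-1}).$$
We must show that $\mathbb E\|w\|\lesssim H/t+n^{-1/2}$. The terms with $s\le t_0$ add up to $JB\theta_{t_0}$, plus a negligible vector. Let $g$ be the diagonal of $\hat K$. Up to negligible terms, (2) and (5) give
$$\|w\|\lesssim\|g\|+n^{-1/2}+\frac{\|x\|}t,\qquad x=\sum_{s>t_0}\sum_l\Pi_{s-1}(l,l)\frac{\delta_s(l)}{p_l}Q(t,s-1)\mathbf e_l.$$

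For $s>t_0$, (11) gives $\mathbb E\Pi_{s-1}(l,l)\le2/n$. It also gives $\mathbb E\|Q(t,s)q\|\le n^{-1/2}+e^{-c(t-s)/4}$ for every probability vector $q$. Edges at different iterations are independent, so
$$\mathbb E\|x\|\lesssim t/\sqrt n+1/c\le t/\sqrt n+H.$$

Finally, let $N=N_t(l,l)$ be the number of self-comparisons at $l$. By the spectral decomposition of $L$,
$$\tfrac12\le\mathbb EN=p_l\sum_{s<t}(I-L)^s(l,l)\le p_l\big(t/n+2L^+_{ll}\big).$$
The Markov property at the returns of $X_l$ to node $l$ gives $\mathbb EN^2\le2\,\mathbb EN\,(1+\mathbb EN)\le6(\mathbb EN)^2$. Since $\sum_l(L^+_{ll})^2\le H^2$, we obtain $\mathbb E\|g\|^2\lesssim1/n+H^2/t^2$. ∎
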